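# Sharp Asymptotic Bounds on Confidence Limits for Area under the ROC Curve under Perfect and Noisy Ranked Set Sampling

Claude

*Autonomous unpublished manuscript*

**Summary.** Moon, Wang and Lim gave an empirical likelihood interval for the area under the ROC curve (AUC) that uses ranked set samples and needs no model for ranking errors. We study how far its endpoints can be improved while asymptotic coverage is kept in each tail under every ranking rule. We assume continuous distributions, nondegenerate placement values, and fixed set sizes and allocation fractions. For balanced and unbalanced designs, we prove lower bounds at perfect ranking and at noisy rankings, where every ordering of a set is possible. One pair of confidence limits attains all of these bounds. For balanced designs the answer is explicit. Under noisy ranking, neither endpoint can be improved to first order. Under perfect ranking with a concave ROC curve other than the diagonal, exactly one can. The upper endpoint is already optimal, whereas the lower endpoint can be made as accurate as if the ranking were known to be perfect. Its margin shrinks by at most 12.3%, and by more than 10.3% in an example with large sets.

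## 1 Introduction

Let $X\sim F$ and $Y\sim G$ be the results of a continuous diagnostic test for a non-diseased and a diseased subject. The area under the receiver operating characteristic (ROC) curve, or AUC, equals $\delta=P(X<Y)$ [1]. A lower confidence limit for $\delta$ is what shows that a test is accurate enough to use.

Ranked set sampling (RSS) [2] uses inexpensive rankings to decide which subjects are measured. Moon, Wang and Lim [3] extend the empirical likelihood (EL) interval of Qin and Zhou [4] to balanced RSS (BRSS) and unbalanced RSS (URSS). Their interval is built around the Mann–Whitney statistic, and it does not require accurate ranking. They ask whether efficiency could be gained by replacing the stratified empirical distribution [5] with the nonparametric maximum likelihood estimator (NPMLE) of Kvam and Samaniego [6].

Three earlier results bear on this question. First, Huang [7] proves that the NPMLE is efficient under BRSS when the ranking is known to be perfect, with a covariance described by an integral equation. Second, Dümbgen and Zamanzade [8] compare stratified, moment and pointwise likelihood estimators of a distribution function. Their simulations show that the likelihood estimator becomes biased under ranking errors. Lastly, Frey and Ozturk [9] observe that judgment strata can be no more extreme than order statistics, and they use this constraint for small-sample estimation. These results do not say how much of the perfect-ranking gain is available to a confidence limit that must also tolerate ranking errors.

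We answer this question for fixed set sizes and allocation fractions. Theorems 1 and 2 give the best first-order accuracy of each limit at perfect and at noisy rankings, for any allocation and any ROC curve with $0<\delta<1$. Our main result, Theorem 3, evaluates these bounds for BRSS with perfect ranking and a concave ROC curve. The lower limit can collect the whole gain from perfect ranking without assuming it, and the upper limit can collect none of it. Theorem 4 bounds the size of this gain.

The general strategy is known. Rieder [10] obtains one-sided bounds by projecting an influence function onto a tangent cone. Cai and Low [11] and Armstrong and Kolesár [12] optimize intervals at favorable points of a convex model. Ketz and McCloskey [13], whose work is closest in method, exploit finitely many nuisance parameters of known sign. Our contribution is to identify the infinite-dimensional cone generated by ranking errors, to attain the resulting bounds with uniform coverage, and to compute both projections for concave ROC curves.

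Section 2 gives the lower bounds and the limits that attain them. Section 3 evaluates the bounds for BRSS, and Section 4 discusses their scope. All theorems are proved in Appendix A.

## 2 Methods

### 2.1 Ranked Set Sampling

Throughout, $F$ and $G$ are continuous. The set sizes are $m\ge2$ for $X$ and $n\ge2$ for $Y$. Out of $N$ measurements, $k_i=p_iN$ are non-diseased units of judged rank $i$, and $l_r=q_rN$ are diseased units of judged rank $r$. The fractions $p_i,q_r>0$ stay fixed as $N\to\infty$. Each measurement comes from its own independent set.

We give definitions for the $Y$ sample. Those for the $X$ sample are analogous, and subscripts $X,Y$ distinguish the two when needed.

A *ranking rule* lists $n$ independent units from $G$ in some order. It may be randomized, and it may depend on the values and on concomitant variables. The same rule is used for all sets in a group. Put $U=G(Y)$, and let $\lambda$ be the joint density of the listed values $(U_{[1]},\dots,U_{[n]})$. Then $\operatorname{Sym}\lambda=1$, where $\operatorname{Sym}$ averages over all permutations of the coordinates. Conversely, any density with $\operatorname{Sym}\lambda=\prod_i f(u_i)$ arises from independent units of density $f$: choose each ordering with probability proportional to $\lambda$.

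The ranking is *perfect* if $\lambda=\lambda_0:=n!\,1\{u_1<\dots<u_n\}$. It is *noisy* if $\lambda>0$ almost everywhere. The concomitant model simulated in [3] is perfect for $\rho=1$ and noisy for $|\rho|<1$.

Let $b_r$ and $M_r$ be the density and distribution function of $U_{[r]}$, so that $\sum_rb_r=n$. Under perfect ranking they equal $\beta_r$ and $B_r$, those of the $\mathrm{Beta}(r,n+1-r)$ law. No $s$ units of a set contain more values below $t$ than the $s$ smallest do. Taking expectations gives the constraint of Frey and Ozturk [9],

$$
A_s(t):=\sum_{r\le s}\{B_r(t)-M_r(t)\}\ge0,\qquad 1\le s<n,\quad 0<t<1. \tag{1}
$$

If all $A_s$ vanish, the first $s$ listed units are almost surely the $s$ smallest for every $s$, so the ranking is perfect.

### 2.2 Standard Confidence Limits for AUC

Define the placement functions

$$
\psi_X=1-G\circ F^{-1},\qquad \psi_Y=F\circ G^{-1}.
$$

The ROC curve is $u\mapsto\psi_X(1-u)$. For vectors of functions $f=(f_1,\dots,f_n)$ and $g=(g_1,\dots,g_n)$, put

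$$
\langle f,g\rangle=\sum_{r=1}^n\frac{\operatorname{Cov}_r(f_r,g_r)}{n^2q_r},
$$

where $\operatorname{Cov}_r$ is taken under $b_r$. This defines a Hilbert space $\mathcal H$ once additive constants in each coordinate are ignored. A single function $\psi$ stands for $(\psi,\dots,\psi)$. A subscript $0$, as in $\|f\|_0$, means that $\beta_r$ replaces $b_r$.

Let $\widehat G_r$ be the empirical distribution function of stratum $r$, and let $\widehat G=n^{-1}\sum_r\widehat G_r$. The Mann–Whitney statistic $\widehat\delta=\int\widehat F\,d\widehat G$ has asymptotic variance $\sigma^2/N$, where

$$
\sigma^2=v_X+v_Y,\qquad v=\|\psi\|^2 .
$$

Estimate $v_Y$ by $\widehat v_Y=\sum_rV_r/(n^2q_r)$, where $V_r$ is the sample variance of the values $\widehat F(Y)$ in stratum $r$. Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$. The *standard limits* are

$$
\widehat\delta\pm z\widehat\sigma/\sqrt N,\qquad \widehat\sigma^2=\widehat v_X+\widehat v_Y. \tag{2}
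$$

For BRSS with $\operatorname{Var}F(Y)>0$, the level $1-2\alpha$ EL interval of [3] has endpoints (2) up to $o_p(N^{-1/2})$. To see this, let $V$ be the pooled variance of the $n_y=\sum_r l_r$ bounded values $\widehat F(Y)$. The EL statistic at $d$ is convex in $d$. By the usual Taylor expansion, it equals $n_y(d-\widehat\delta)^2/V+o_p(1)$ when $d-\widehat\delta=O(N^{-1/2})$. The scale factor used in [3] is $NV/(n_y\widehat\sigma^2)$, which gives (2).

For URSS we take (2) itself as the benchmark, because the scale factor in Theorem 2 of [3] does not adjust for unequal $k_i$. If only $X$ is unbalanced, the same expansion gives the limit $(\sigma^2/\sigma_B^2)\chi_1^2$ for their scaled statistic. Here $\sigma_B^2$ is the variance under balanced sampling with the same group sizes.

A model $P$ consists of $F$, $G$ and the two ranking rules. We call a lower limit $L_N^-$ *valid* if, for every $\eta>0$,

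$$
\limsup_{N\to\infty}\ \sup_{P:\ \eta\le\delta(P)\le1-\eta}P\{L_N^->\delta(P)\}\le\alpha .
$$

Validity of an upper limit $L_N^+$ is defined with the event $\{L_N^+<\delta(P)\}$. A limit $L_N^\pm$ has *scale* $\tau$ at $P$ if

$$
\pm\sqrt N(L_N^\pm-\delta)\xrightarrow{D}N(z\tau,\tau^2).
$$

It then excludes the false value $\delta\pm t/\sqrt N$ with limiting probability $\Phi(t/\tau-z)$. Both standard limits have scale $\sigma$.

### 2.3 Lower Bounds with Balanced and Unbalanced RSS

The slack in (1) at $t=G(y)$ can be estimated by

$$
\widehat A_s(y)=\sum_{r\le s}\{B_r(\widehat G(y))-\widehat G_r(y)\}.
$$

Its influence function is the vector $\xi_{s,t}$ with $r$th coordinate

$$
\big(C_s(t)-n1\{r\le s\}\big)\,1\{u\le t\},\qquad C_s=\sum_{r\le s}\beta_r .
$$

Subtracting a positive combination of estimated slacks from $\widehat\delta$ can only create a downward asymptotic bias, which is harmless for a lower limit. Adding one is harmless for an upper limit. Either change may reduce the variance.

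Let $\mathcal K$ be the closed convex cone generated by the $\xi_{s,t}$ in the norm $\|\cdot\|_0$. Define

$$
v^\pm=\begin{cases}\displaystyle\min_{\xi\in\mathcal K}\|\psi\pm\xi\|_0^2,&\text{if the ranking is perfect},\\[4pt] v,&\text{otherwise},\end{cases}
\qquad\quad \sigma_\pm^2=v_X^\pm+v_Y^\pm .
$$

The first theorem shows that no method of any form does better than these corrections.

**Theorem 1.** *Suppose that $0<\delta(P)<1$ and that each of the two rankings in $P$ is perfect or noisy. Then $\sigma_\pm>0$, and all valid limits satisfy, for every $t>0$,*

$$
\begin{aligned}
\limsup_{N\to\infty} P\{L_N^->\delta-t/\sqrt N\}&\le\Phi(t/\sigma_--z),\\
\limsup_{N\to\infty} P\{L_N^+<\delta+t/\sqrt N\}&\le\Phi(t/\sigma_+-z).
\end{aligned}\tag{3}
$$

### 2.4 Confidence Limits Attaining the Bounds

Let $J=\lceil\log N\rceil$ and

$$
\mathcal K_N=\Big\{\sum_{s=1}^{n-1}\sum_{j=1}^{J-1}w_{sj}\,\xi_{s,j/J}:\ w_{sj}\ge0,\ \sum_{s,j}w_{sj}\le J\Big\}.
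$$

Put $\widehat\psi_Y=\widehat F\circ\widehat G^{-1}$ and $\widehat\psi_X=1-\widehat G\circ\widehat F^{-1}$. In each sample, let $\widehat\xi^\pm$ minimize $\|\widehat\psi\pm\xi\|_0$ over $\mathcal K_N$, and let $\widehat w^\pm_{sj}$ be its weights. This is a finite quadratic program.

As in moment selection [14], we switch the correction off when the constraints are visibly slack. Define

$$
\begin{aligned}
\widehat\gamma&=\Big(1-N^{1/4}\max_s\sup_y|\widehat A_s(y)|\Big)_+,\\
\widehat T^\pm&=\widehat\gamma\sum_{s,j}\widehat w^\pm_{sj}\,\widehat A_s\big(\widehat G^{-1}(j/J)\big),\\
\widehat v^\pm&=\big(\widehat v-\|\widehat\psi\|_0^2+\|\widehat\psi\pm\widehat\gamma\widehat\xi^\pm\|_0^2\big)_+ .
\end{aligned}
$$

The proposed limits are

$$
\widehat L^\pm=\widehat\delta\pm\Big\{\widehat T_X^\pm+\widehat T_Y^\pm+z\sqrt{(\widehat v_X^\pm+\widehat v_Y^\pm)/N}\Big\}. \tag{4}
$$

**Theorem 2.** *The limits $\widehat L^-$ and $\widehat L^+$ are valid. At every fixed $P$ with $0<\delta(P)<1$, their scales are $\sigma_-\le\sigma$ and $\sigma_+\le\sigma$, respectively. In particular, they attain (3) at every $P$ covered by Theorem 1.*

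When both rankings are noisy, $\sigma_-=\sigma_+=\sigma$, so the standard limits are already optimal.

## 3 Efficiency with Balanced RSS

### 3.1 Concave ROC Curves

In this section both samples are balanced and both rankings are perfect. The statistician does not know the latter, so validity is still required under every rule.

Write $q_r=q/n$. Let $P_j$ be the orthonormal Legendre polynomials on $[0,1]$, and put

$$
c_j=\int_0^1\psi P_j,\qquad \mu_j=j(j+1),\qquad \Lambda_{n,j}=\prod_{i=1}^j\frac{n-i}{n+i}.
$$

Derriennic [15] shows that the operator $\phi\mapsto n^{-1}\sum_r\beta_r\int\beta_r\phi$ has eigenfunctions $P_j$ and eigenvalues $\Lambda_{n,j}$. Since $qv=\int\psi^2-n^{-1}\sum_r(\int\psi\beta_r)^2$, we have

$$
v=\frac1q\sum_{j\ge1}(1-\Lambda_{n,j})\,c_j^2 . \tag{5}
$$

We compare this with

$$
v^*=\frac1q\sum_{j\ge1}\frac{\mu_j}{\mu_j+n-1}\,c_j^2,\qquad \sigma_*^2=v_X^*+v_Y^* . \tag{6}
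$$

We call the ROC curve *concave* if $\psi_X$ and $\psi_Y$ are concave on $(0,1)$. This holds whenever the likelihood ratio of $G$ to $F$ is nondecreasing. Examples are a positive normal shift, the Lehmann model $G=F^\theta$ with $\theta\ge1$, and the uniform model simulated in [3].

**Theorem 3.** *Assume BRSS, perfect ranking in both samples, and $0<\delta<1$.*

*(i) For every ROC curve, $\sigma_*\le\sigma_\pm\le\sigma$, and $\min(\sigma_-,\sigma_+)<\sigma$ unless $F=G$. Limits that are required to be valid only under perfect ranking still obey (3) with $\sigma_*$ in place of $\sigma_\pm$.*

*(ii) If the ROC curve is concave, then*

$$
\sigma_-=\sigma_*\qquad\text{and}\qquad\sigma_+=\sigma .
$$

For concave curves with $F\ne G$, this settles the first-order gain that the NPMLE, or any other method, can offer in this setting. The lower limit (4) is as accurate as any lower limit that assumes perfect ranking, and it is strictly more accurate than the EL limit. An upper limit with scale below $\sigma$ cannot be valid.

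Concavity is used only to evaluate the scales. The coverage of (4) does not depend on it.

### 3.2 Size of the Improvement

**Theorem 4.** *Under the assumptions of Theorem 3, for all set sizes and all ROC curves,*

$$
\frac{\sigma^2}{\sigma_*^2}\le\kappa:=\max_{t>0}\,(1-e^{-t})(1+1/t)=1.2984\ldots
$$

*For the concave example $G=F^{3n}$, with $m=n$ and equal group sizes,*

$$
\lim_{n\to\infty}\frac{\sigma^2}{\sigma_-^2}
=\frac{\int_0^\infty e^{-2t/3}(1-e^{-t})\,dt}{\int_0^\infty e^{-2t/3}\,t(1+t)^{-1}\,dt}=1.2430\ldots
$$

The largest possible reduction in the scale of the lower limit therefore lies between 10.3% and 12.3%. For smaller sets, take $G=F^9$, so that $\delta=0.9$, with equal group sizes. Then (5) and (6) give $\sigma^2/\sigma_-^2\approx1.07$ for $m=n=2$ and $1.12$ for $m=n=4$.

## 4 Discussion

For BRSS with nondegenerate placement values, the EL interval of [3] is first-order optimal at noisy rankings. At perfect ranking it can be improved whenever $F\neq G$, and for a concave ROC curve the whole improvement is at the lower end. The asymmetry arises because ranking errors can move the strata in only one direction in (1).

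The results have several restrictions. First, they are asymptotic and control each tail separately. We have not studied (4) in finite samples. Second, if ranking errors shrink as $N$ grows, the limits (4) remain valid but may be conservative. We therefore do not claim that they dominate the standard limits uniformly. Third, Theorem 1 does not cover true rankings that are neither perfect nor noisy. Lastly, its least favorable rules may use all the values in a set. If coverage were demanded only for rankings by a concomitant variable, better limits might exist.

The exact supremum of $\sigma^2/\sigma_*^2$ over ROC curves and set sizes remains open within the range given by Theorem 4.

## Appendix A. Proof of Theorems

Integrals without limits are over $(0,1)$ or $(0,1)^n$. The letter $K$ denotes a finite constant that may change from line to line.

We first describe local changes of one population and its ranking rule. Let $h$ be bounded with $\int h=0$. Let $\zeta$ be an integrable function on $(0,1)^n$, with marginals $\zeta_r$, such that

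$$
\operatorname{Sym}\zeta=0,\qquad \zeta\ge-K\lambda,\qquad |\zeta_r|\le Kb_r .
$$

For small $\varepsilon>0$, the function

$$
\lambda_\varepsilon(u)=\lambda(u)\prod_i\{1+\varepsilon h(u_i)\}+\varepsilon\zeta(u) \tag{7}
$$

is nonnegative and has symmetrization $\prod_i\{1+\varepsilon h(u_i)\}$. It therefore describes a ranking rule applied to the population $(1+\varepsilon h\circ G)\,dG$. Its $r$th marginal is $b_r\{1+\varepsilon S_r+O(\varepsilon^2)\}$ uniformly, where

$$
S_r(u)=E\Big[\sum_ih(U_{[i]})\,\Big|\,U_{[r]}=u\Big]+\frac{\zeta_r(u)}{b_r(u)}
$$

is bounded and centered.

Call $g=(nq_rS_r)_{r}$ the *direction* of (7), and let $\mathcal T$ be the set of all directions. Write $g_h$ for the direction with $\zeta=0$. Since $n^{-1}\sum_rb_rS_r=h$, every direction satisfies

$$
\|g\|^2=\sum_rq_rE_rS_r^2,\qquad \langle\phi,g\rangle=\int\phi h\quad\text{for }\phi\in L^2(0,1). \tag{8}
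$$

Under perfect ranking it is convenient to integrate the coordinates. For any $g\in\mathcal H$ with centered coordinates, put

$$
D_r(t)=\int_0^t\frac{\beta_rg_r}{nq_r},\qquad H=\frac1n\sum_rD_r,\qquad a_s(t)=\langle\xi_{s,t},g\rangle_0 .
$$

Direct substitution gives $a_s=C_sH-\sum_{r\le s}D_r$. With $a_0=a_n=0$, it follows that

$$
D_r=\beta_rH-a_r+a_{r-1},\qquad \|g\|_0^2=\sum_rq_r\int\frac{(D_r')^2}{\beta_r}. \tag{9}
$$

Along $g_h$ the ranking stays perfect, and the strata have distribution functions $B_r(t+\varepsilon H(t))$ with $H(t)=\int_0^th$. Thus $D_r=\beta_rH$, which gives

$$
S_r=h+H\beta_r'/\beta_r,\qquad \langle\xi,g_h\rangle_0=0\quad\text{for all }\xi\in\mathcal K. \tag{10}
$$

**Lemma 1.** *(i) If the ranking is noisy, then $\mathcal T$ is dense in $\mathcal H$.*

*(ii) If the ranking is perfect, then the closure of $\mathcal T$ contains every $g$ such that $\langle\xi,g\rangle_0\ge0$ for all $\xi\in\mathcal K$.*

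*Proof.* (i) The directions with $|\zeta|\le K\lambda$ for some $K$ form a linear space. Suppose that $f$ is orthogonal to it. Fix $r\ne r'$, let $u'$ be $u$ with these two coordinates exchanged, and set

$$
\begin{aligned}
Q(u)&=f_r(u_r)+f_{r'}(u_{r'})-f_r(u_{r'})-f_{r'}(u_r),\\
\zeta(u)&=\min\{\lambda(u),\lambda(u')\}\operatorname{sgn}Q(u).
\end{aligned}
$$

This $\zeta$ changes sign under the exchange, so $\operatorname{Sym}\zeta=0$. Orthogonality with $h=0$ gives

$$
0=\int\sum_if_i(u_i)\,\zeta(u)\,du=\frac12\int|Q(u)|\min\{\lambda(u),\lambda(u')\}\,du .
$$

Since $\lambda>0$, we get $Q=0$ almost everywhere, so $f_r-f_{r'}$ is constant. Hence $f$ is a single function $\phi$. By (8), $\int\phi h=0$ for every bounded centered $h$. Therefore $\phi$ is constant and $f=0$ in $\mathcal H$.

(ii) The hypothesis says that all $a_s\ge0$. Let $\chi$ be the continuous piecewise linear function that is $0$ outside $[\eta,1-\eta]$ and $1$ on $[2\eta,1-2\eta]$. Replacing each $D_r$ by $\chi D_r$ replaces $a_s$ by $\chi a_s\ge0$. By Cauchy–Schwarz,

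$$
\frac{D_r(t)^2}{\beta_r(t)}\le\frac{B_r(t)}{\beta_r(t)}\int_0^t\frac{(D_r')^2}{\beta_r}=o(t)\qquad\text{as }t\downarrow0 .
$$

The analogous bound holds at $1$ because $D_r(1)=0$. Thus $\int(\chi'D_r)^2/\beta_r\to0$ as $\eta\downarrow0$, and the modified vector converges to $g$ by (9). We may therefore assume that $H$ and all $a_s$ have compact support in $(0,1)$ and square integrable derivatives.

We now realize $a_s$ by occasionally exchanging the units of true ranks $s$ and $s+1$ when their values are close. Let $\omega_s(x,y)\propto x^{s-1}(1-y)^{n-s-1}$, for $x<y$, be the joint density of these two order statistics. For a new small $\eta>0$, put

$$
\nu_s(u)=\lambda_0(u)\,\frac{2a_s(u_s)\,1\{u_{s+1}-u_s<\eta\}}{\eta^2\,\omega_s(u_s,u_{s+1})},\qquad
\zeta(u)=\sum_{s<n}\{\nu_s(u^{(s)})-\nu_s(u)\},
$$

where $u^{(s)}$ exchanges coordinates $s$ and $s+1$. Then $0\le\nu_s\le K\lambda_0$ and $\operatorname{Sym}\zeta=0$.

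Let $\varphi_\eta(y)=2\eta^{-2}(\eta-y)1\{0<y<\eta\}$, which is a probability density. The $s$th term of $\zeta$ changes only marginals $s$ and $s+1$. Per unit of $\varepsilon$, it lowers the $s$th distribution function at $t$, and raises the $(s+1)$th, by

$$
\frac{2}{\eta^2}\iint a_s(x)\,1\{x\le t<y<x+\eta\}\,dx\,dy=(a_s*\varphi_\eta)(t).
$$

This function has a bounded derivative and compact support in $(0,1)$, so $|\zeta_r|\le K\beta_r$. Taking $h=(H*\varphi_\eta)'$, we obtain a direction in $\mathcal T$ with integrated coordinates

$$
\beta_r\,(H*\varphi_\eta)-a_r*\varphi_\eta+a_{r-1}*\varphi_\eta .
$$

As $\eta\downarrow0$, their derivatives converge in $L^2$ to $D_r'$, and their supports stay in a fixed compact subset of $(0,1)$. By (9), these directions converge to $g$. ∎

**Lemma 2.** *Let $U$ be uniform on $(0,1)$. Under any ranking, $\|\psi\|^2\ge n^{-1}\operatorname{Var}\psi(U)$. The same lower bound holds for $\|\psi\pm\xi\|_0^2$ when $\xi\in\mathcal K$. Moreover,*

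$$
\operatorname{Var}\psi_X(U)+\operatorname{Var}\psi_Y(U)\ge\delta^2(1-\delta)^2 .
$$

*Proof.* Take $h=\psi-\int\psi$. Each score of $g_h$ is a conditional expectation of a sum of $n$ independent centered terms, so $\|g_h\|^2\le n\int h^2$. The first two claims follow from (8), (10) and Cauchy–Schwarz.

For the last claim, let $X',Y'$ be independent copies of $X,Y$. Then

$$
\begin{aligned}
\delta(1-\delta)=P(X<Y,\ Y'<X')&\le P(X<Y<X')+P(Y'<X'<Y)\\
&=\tfrac12E|G(X)-G(X')|+\tfrac12E|F(Y)-F(Y')|\\
&\le\{\operatorname{Var}G(X)+\operatorname{Var}F(Y)\}^{1/2}.\qquad∎
\end{aligned}
$$

**Proof of Theorem 1.** Lemma 2 gives $\sigma_\pm>0$. Let $\Pi$ be the projection onto $\mathcal K$. In each sample put

$$
g^\pm=\begin{cases}\pm\psi+\Pi(\mp\psi),&\text{if the ranking is perfect},\\ \pm\psi,&\text{if it is noisy}.\end{cases}
$$

For every $f$, the residual $f-\Pi f$ is orthogonal to $\Pi f$ and has nonpositive inner product with each element of $\mathcal K$. Hence

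$$
\pm\langle\psi,g^\pm\rangle=\|g^\pm\|^2=v^\pm,
$$

and $g^\pm$ lies in the closure of $\mathcal T$ by Lemma 1.

Consider the lower limit. We can choose directions $g_X\in\mathcal T_X$ and $g_Y\in\mathcal T_Y$ for which

$$
d=-\langle\psi_X,g_X\rangle-\langle\psi_Y,g_Y\rangle\qquad\text{and}\qquad I=\|g_X\|^2+\|g_Y\|^2
$$

are both arbitrarily close to $\sigma_-^2$. Fix $t'>t$. Let $P_N$ be given by (7) in both samples, with $\varepsilon=t'/(d\sqrt N)$.

The AUC is bilinear in $(F,G)$, so (8) gives $\delta(P_N)=\delta-t'/\sqrt N+O(N^{-1})$. Validity then implies

$$
P_N\{L_N^->\delta-t/\sqrt N\}\le\alpha+o(1).
$$

The scores are bounded. By Taylor expansion and the central limit theorem, the log-likelihood ratio of $P_N$ to $P$ converges under $P$ to $N(-\tau^2/2,\tau^2)$, where $\tau=t'\sqrt I/d$. By the Neyman–Pearson lemma and Le Cam's third lemma, the displayed event has $P$-probability at most $\Phi(\tau-z)+o(1)$.

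Let $t'\downarrow t$ and $d,I\to\sigma_-^2$ to obtain the first bound in (3). The second follows in the same way from $g^+$. ∎

**Proof of Theorem 2.** We treat the lower limit and drop the superscript. The upper limit differs only in signs. For validity it suffices to consider an arbitrary sequence $P_N$ with $\eta\le\delta(P_N)\le1-\eta$, and we may pass to subsequences. Population quantities below may depend on $N$.

Let $\overline{f_r}$ be the average of $f_r(U)$ over the observations in stratum $r$, and put

$$
\mathbb Z(f)=\frac{\sqrt N}{n}\sum_r\big(\overline{f_r}-E_rf_r\big).
$$

For nonrandom $f$ this has mean zero and variance $\|f\|^2$. Hoeffding's decomposition, applied to each pair of strata with the bounded kernel $1\{x<y\}$, gives

$$
\sqrt N(\widehat\delta-\delta)=\mathbb Z_X(\psi_X)+\mathbb Z_Y(\psi_Y)+O_p(N^{-1/2}). \tag{11}
$$

Let $\Delta$ be the largest uniform error of the stratum empirical distribution functions in the two samples. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\Delta=O_p(N^{-1/2})$. As the placement values are bounded, $\widehat v=v+o_p(1)$.

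We also have $|G(\widehat G^{-1}(u))-u|\le\Delta$. Since $\psi$ is monotone with values in $[0,1]$, this yields $\int|\widehat\psi-\psi|\le3\Delta$. Hence

$$
\|\widehat\psi-\psi\|_0=O_p(N^{-1/4}). \tag{12}
$$

Expanding the polynomials $B_r$ gives, uniformly in $y$ and with $t=G(y)$,

$$
\widehat A_s(y)=A_s(t)+N^{-1/2}\mathbb Z(\xi_{s,t})+O(\Delta^2). \tag{13}
$$

Put $\bar A=\max_s\sup_tA_s(t)$ and $\gamma=(1-N^{1/4}\bar A)_+$. By (13), $\max_s\sup_y|\widehat A_s(y)|=\bar A+O_p(N^{-1/2})$, so $\widehat\gamma-\gamma=O_p(N^{-1/4})$.

Let $\xi$ be the $\|\cdot\|_0$-projection of $\psi$ onto $\mathcal K_N$, and put $f=\psi-\gamma\xi$. This vector is nonrandom. We claim that, in each sample,

$$
\sqrt N\,\widehat T=\mathbb Z(\gamma\xi)+R+o_p(1)\ \text{ with }R\ge0,\qquad \widehat v^-=\|f\|^2+o_p(1). \tag{14}
$$

Along a subsequence, one of the following two cases holds for all $N$.

*Case 1: $\bar A\ge2N^{-1/4}$.* Here $\gamma=0$, and $\widehat\gamma=0$ with probability tending to one. So (14) holds with $R=0$.

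*Case 2: $\bar A<2N^{-1/4}$.* By (1), $\sup|M_r-B_r|\le\bar A$. Suppose that the coordinates of a vector $e$ have supremum and total variation $O(J)$. Integration by parts then gives

$$
\big|\,\|e\|^2-\|e\|_0^2\,\big|=O(J^2N^{-1/4}). \tag{15}
$$

Projection onto the convex set $\mathcal K_N$ is a contraction and fixes $0$. By (12), the vector $e=\widehat\gamma\widehat\xi-\gamma\xi$ therefore has $\|e\|_0=O_p(N^{-1/4})$. Together with (15) applied to $\psi$ and $f$, this proves the second part of (14).

Also by (15), $\|e\|=O_p(JN^{-1/8})$. The vector $e$ lies in a nonrandom linear space of dimension at most $nJ$. Expanding it in a $\|\cdot\|$-orthonormal basis of that space gives

$$
|\mathbb Z(e)|\le O_p(\sqrt J)\,\|e\|=o_p(1).
$$

Next put $\widehat t_j=G(\widehat G^{-1}(j/J))$. With probability tending to one, $|\widehat t_j-j/J|\le N^{-2/5}$ for all $j$. The process $t\mapsto\mathbb Z(\xi_{s,t})$ is a combination, with Lipschitz coefficients, of uniform empirical processes evaluated at $M_r(t)$. Each $M_r$ is $n$-Lipschitz. Over intervals of length $KN^{-2/5}$, the largest increment of such an empirical process is $O_p(N^{-1/5}\sqrt{\log N})$ [16]. Hence

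$$
J\max_{s,j}\big|\mathbb Z(\xi_{s,\widehat t_j})-\mathbb Z(\xi_{s,j/J})\big|=o_p(1).
$$

The weights sum to at most $J$. So (13) gives the first part of (14) with

$$
R=\sqrt N\,\widehat\gamma\sum_{s,j}\widehat w_{sj}A_s(\widehat t_j),
$$

which is nonnegative by (1). This proves the claim.

Let $\tau_N^2=\|f_X\|^2+\|f_Y\|^2$. It is bounded away from zero by Lemma 2, combined with (15) in Case 2. From (11) and (14),

$$
\sqrt N(\widehat L^--\delta)=\mathbb Z_X(f_X)+\mathbb Z_Y(f_Y)-z\tau_N-R_X-R_Y+o_p(1). \tag{16}
$$

The first two terms form a sum of independent centered variables of size $O(J/\sqrt N)$. By Lindeberg's theorem, this sum divided by $\tau_N$ is asymptotically standard normal. Since $R_X,R_Y\ge0$, validity follows.

Finally, fix $P$. If a ranking is not perfect, then $\bar A>0$ and Case 1 applies, with $R=0$ and $\|f\|^2=v$. If it is perfect, then $\bar A=0$, $\gamma=1$ and $R=0$. The map $t\mapsto\xi_{s,t}$ is continuous in $\|\cdot\|_0$, so every element of $\mathcal K$ is a limit of elements of $\mathcal K_N$. Thus $\|f\|^2\to v^-$, and (16) gives the scale $\sigma_-$. ∎

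For the remaining proofs we take $q=1$, which only multiplies all squared norms in a sample by the same constant.

**Lemma 3.** *Assume BRSS and perfect ranking. For $\psi\in L^2(0,1)$, the number $v^*$ is the squared distance from $\psi$ to the closed linear span of $\mathcal K$. If $\psi$ is bounded, monotone and concave, then $v^-=v^*$.*

*Proof.* First let $\psi$ be a polynomial, and define

$$
W=-\sum_{j\ge1}\frac{c_jP_j}{\mu_j+n-1},\qquad H=u(1-u)W',\qquad h=H' .
$$

Legendre's equation is $\{u(1-u)P_j'\}'=-\mu_jP_j$. It gives

$$
h=\sum_{j\ge1}\frac{\mu_jc_j}{\mu_j+n-1}P_j,\qquad h-(n-1)W=\psi-c_0 . \tag{17}
$$

Since $\beta_r'/\beta_r=\{r-1-(n-1)u\}/\{u(1-u)\}$, (10) shows that the $r$th coordinate of $g_h$ is

$$
h(u)+\{r-1-(n-1)u\}W'(u).
$$

Now set

$$
\xi_W=\frac1n\sum_{s<n}\int\xi_{s,t}\,W''(t)\,dt .
$$

We have $\sum_{s<n}C_s(t)=n(n-1)(1-t)$. The $r$th coordinate of $\xi_W$ is therefore

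$$
\int_u^1\{r-1-(n-1)t\}W''(t)\,dt=\text{const}-\{r-1-(n-1)u\}W'(u)-(n-1)W(u).
$$

Adding the two coordinates and using (17) gives

$$
\psi=g_h+\xi_W\quad\text{in }\mathcal H. \tag{18}
$$

Here $\xi_W$ lies in the closed span of $\mathcal K$, and $g_h$ is orthogonal to that span by (10). The squared distance is thus

$$
\|g_h\|_0^2=\langle\psi,g_h\rangle_0=\int\psi h=v^* .
$$

Both the distance and $v^*$ are continuous in $\psi\in L^2$, which proves the first claim.

Now suppose that the polynomial $\psi$ is concave, and write $y=W''$. Differentiating the second identity in (17) twice gives

$$
(n+5)\,y=-\psi''+u(1-u)\,y''+3(1-2u)\,y' .
$$

Consider a point where $y$ attains its minimum over $[0,1]$. At an interior point, $y'=0$ and $y''\ge0$. At an endpoint, $u(1-u)=0$ and $(1-2u)y'\ge0$. In both cases the right side is nonnegative. Hence $W''\ge0$ on $[0,1]$, so $\xi_W\in\mathcal K$, and (18) gives $v^-=v^*$.

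A bounded monotone concave $\psi$ extends continuously to $[0,1]$. Its Bernstein polynomials are concave and converge to it uniformly. The identity $v^-=v^*$ passes to the limit. ∎

**Lemma 4.** *Assume BRSS and perfect ranking. If $\psi$ is bounded, monotone and concave, then $\langle\psi,\xi\rangle_0\ge0$ for all $\xi\in\mathcal K$. Consequently $v^+=v$.*

*Proof.* Fix $t\in(0,1)$. Hoeffding's covariance identity gives

$$
\Gamma_r:=\operatorname{Cov}_r\big(\psi(U),1\{U>t\}\big)=\int\psi'(x)\,\Omega_r(x)\,dx,
$$

where $\Omega_r(x)=B_r(t\wedge x)\{1-B_r(t\vee x)\}$. The choice $\psi(u)=u$ yields

$$
\int\Omega_r=\int_0^t\Big(\frac r{n+1}-u\Big)\beta_r(u)\,du=\frac{t(1-t)\beta_r(t)}{n+1}.
$$

Let $T_r$ have density proportional to $\Omega_r$. Then

$$
e_r:=\frac{\Gamma_r}{\beta_r(t)}=\frac{t(1-t)}{n+1}\,E\psi'(T_r).
$$

The ratio $\beta_{r+1}/\beta_r$ is increasing. So are $B_{r+1}(x)/B_r(x)$ and $\{1-B_{r+1}(x)\}/\{1-B_r(x)\}$, which are its $\beta_r$-weighted averages over $(0,x)$ and $(x,1)$. Hence $\Omega_{r+1}/\Omega_r$ is nondecreasing, and $T_{r+1}$ is stochastically larger than $T_r$. Since $\psi'$ is nonincreasing, $e_1\ge\dots\ge e_n$.

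Let $\bar e=n^{-1}\sum_r\beta_r(t)e_r$, a weighted mean of the $e_r$. Then

$$
\langle\psi,\xi_{s,t}\rangle_0=\sum_{r\le s}\Gamma_r-\frac{C_s(t)}n\sum_{r=1}^n\Gamma_r=\sum_{r\le s}\beta_r(t)(e_r-\bar e)\ge0 .
$$

The inequality holds because the terms $\beta_r(t)(e_r-\bar e)$ sum to zero over all $r$, and the positive ones come first. It extends to all of $\mathcal K$, so $\|\psi+\xi\|_0\ge\|\psi\|_0$ for every $\xi\in\mathcal K$. ∎

**Proof of Theorem 3.** Part (ii) follows by applying Lemmas 3 and 4 to both samples.

For part (i), Lemma 3 gives $v^*\le v^\pm\le v$. The directions $\pm g_h$ in (18) keep the ranking perfect. Construct them from polynomials converging to $\psi$ in $L^2$. Then $\langle\psi,g_h\rangle_0$ and $\|g_h\|_0^2$ both tend to $v^*$. With these directions, the proof of Theorem 1 yields (3) with $\sigma_*$ and uses validity only under perfect ranking.

Suppose that $\sigma_-=\sigma_+=\sigma$. In each sample $v^-=v^+=v$, so $\psi$ is orthogonal to $\mathcal K$, and Lemma 3 gives $v=v^*$. The coefficients in (5) and (6) agree for $j=1$. For $j\ge2$ the coefficient in (5) is strictly larger. This is clear for $j\ge n$, where $\Lambda_{n,j}=0$. For $2\le j<n$ it follows from

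$$
\frac1{\Lambda_{n,j}}=\prod_{i\le j}\Big(1+\frac{2i}{n-i}\Big)>1+\frac{\mu_j}{n-1}.
$$

Thus $\psi_X$ and $\psi_Y$ are both affine.

Now $\psi_Y$ is the quantile function of $F(Y)$, and $1-\psi_X$ is almost everywhere its distribution function. Both are affine on $(0,1)$ only if $F(Y)$ is uniform on $(0,1)$ or is concentrated at $0$ or at $1$. The last two cases have $\delta\in\{0,1\}$ and are excluded. The first gives $F=G$. ∎

**Proof of Theorem 4.** Put $t=\mu_j/(n-1)$. By (5) and (6), it suffices to show that $(1-\Lambda_{n,j})(1+1/t)\le\kappa$ for every $j\ge1$. The left side equals $1$ for $j=1$, and it is at most $5/4<\kappa$ for $t\ge4$.

In the remaining case $j\ge2$ and $t<4$, so $j<n$ and $j^2<4n-6$. Therefore

$$
6(n^2-j^2)>4(n-1)^2+2(n-4)^2>\mu_j(n-1).
$$

Sum the inequality $\log\frac{1+x}{1-x}\le2x+\frac{2x^3}{3(1-x^2)}$ over $x=i/n$ for $i\le j$. This gives

$$
-\log\Lambda_{n,j}\le\frac{\mu_j}n+\frac{\mu_j^2}{6n(n^2-j^2)}\le\frac{\mu_j}n\Big(1+\frac1{n-1}\Big)=t .
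$$

Hence $1-\Lambda_{n,j}\le1-e^{-t}$, and the bound follows.

For the example, put $\theta=3n$. Then $\psi_X=1-u^\theta$ and $\psi_Y=u^{1/\theta}$ are concave, so $\sigma_-=\sigma_*$. By Rodrigues' formula, the coefficients of $\psi_X$ satisfy

$$
c_j^2=\frac{(2j+1)\Lambda_{\theta+1,j}^2}{(\theta+1)^2},\qquad j\ge1 .
$$

If $n\to\infty$ and $\mu_j/n\to t$, then $\Lambda_{n,j}\to e^{-t}$ and $\Lambda_{\theta+1,j}^2\to e^{-2t/3}$. We also have $\Lambda_{\theta+1,j}^2\le e^{-2\mu_j/(\theta+1)}$ for all $j$.

View (5) and (6) as Riemann sums over the intervals $[j^2/n,(j+1)^2/n)$, whose lengths are $(2j+1)/n$. Dominated convergence gives

$$
\begin{aligned}
\frac{\theta^2}n\,v_X&\to\int_0^\infty e^{-2t/3}(1-e^{-t})\,dt=0.9,\\
\frac{\theta^2}n\,v_X^*&\to\int_0^\infty\frac{t\,e^{-2t/3}}{1+t}\,dt=0.72400\ldots
\end{aligned}
$$

The $Y$ sample is negligible on this scale, because $v_Y^*\le v_Y\le\operatorname{Var}(U^{1/\theta})\le\theta^{-2}$. Taking the ratio completes the proof. ∎
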